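# A Direct Derivation of the Joint Density of Anisotropy Statistics in Two-dimensional Differentiable Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations of a spatial process often extend farther in one direction than in another. For a differentiable random field, the aspect ratio and the orientation of the correlation ellipse can be estimated from the averaged gradient tensor. Petrakis and Hristopulos found the asymptotic joint density of these two statistics for Gaussian fields, together with a non-parametric approximation. We give a short, self-contained proof of both results. The statistics are polar coordinates of the tensor, so each density formula is the integral of a Gaussian along a ray or a line. The Gaussian approximation of the tensor, which the original argument quotes informally, follows by diagonalizing a quadratic form. We obtain convergence in total variation under the original assumptions on the field, for every sampling pattern that makes the tensor asymptotically normal.

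## 1 Introduction

Directional structure is common in geological, environmental and medical data, and it affects how such data should be interpolated. A finite sample appears somewhat anisotropic even if the underlying process is isotropic. An estimate of anisotropy is therefore of limited use without its sampling distribution.

Tests of isotropy based on variograms and periodograms are surveyed by Weller and Hoeting (2016). Another line of work uses the level curves of the field (Cabaña, 1987; Azaïs et al., 2025). For differentiable fields, Hristopulos (2002) and Chorti and Hristopulos (2008) estimate the anisotropy ratio and angle from averaged products of partial derivatives. The main result of Petrakis and Hristopulos (2012), henceforth PH, is the asymptotic joint probability density function (JPDF) of these estimates. It is their Theorem 3, and its non-parametric form is their Theorem 4.

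The derivation in PH, the only one known to us, has several stages. The covariance of the gradient tensor is computed by the Wick–Isserlis theorem, and a loosely stated central limit theorem is invoked. Two changes of variables follow. The non-parametric form then requires an expansion of the error function and an unreported calculation with the inverse of a $3\times3$ matrix. To make the limit step rigorous with general tools, one would need an analogue of the theorem of Breuer and Major (1983) for irregular sites. One would also need a theorem on convergence of densities, such as those proved by Malliavin calculus in Nourdin et al. (2013), Hu et al. (2014) and Herry et al. (2023).

Our proof rests on two observations. First, the statistics are the square root of an eigenvalue ratio and the angle of an eigenvector. One classical volume element (Anderson, 2003, Ch. 13) therefore gives all the formulas. The remaining radial integral is the one in PH, and it is also familiar from the projected normal distribution (Pukkila and Rao, 1988; Paine et al., 2018). Second, every linear function of the tensor is a Gaussian quadratic form, whose characteristic function is explicit. It is well known that such a form is nearly normal when no eigenvalue dominates (Rotar', 1973), and the textbook Fourier argument (Feller, 1971, Sec. XV.5) gives this for densities. No central limit theorem and no lemma of PH is assumed.

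Section 2 fixes the notation and the assumptions. Section 3 establishes the general JPDF, and Section 4 its non-parametric form. Section 5 compares the two derivations. Appendices A–C contain the proof of the main theorem, and Appendix D proves two complements that are not needed for it.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and a superscript $t$ for the transpose. The relation $a\lesssim b$ means that $a$ is at most $b$ times a constant that depends only on the covariance function. A symmetric $2\times2$ matrix $Q$ is identified with the vector $(Q_{11},Q_{22},Q_{12})^t$, and $dQ=dQ_{11}\,dQ_{22}\,dQ_{12}$.

Let $X(s)$, $s\in\mathbb R^2$, be a random field with covariance function $c\not\equiv0$. The assumptions on $X$ are those of Section 2 and Lemma 2 of PH.

**(A1)** The field is stationary, Gaussian and mean-square differentiable, and $\int|c|<\infty$. Its spectral density $f$, defined by $c(r)=\int e^{ik\cdot r}f(k)\,dk$, is $O(|k|^{-3-\epsilon})$ at infinity for some $\epsilon>0$.

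**(A2)** The anisotropy is geometric: $c(r)=\phi(r^tVr)$ for a positive definite matrix $V$.

Since $c$ is integrable, $f$ is bounded. Hence (A1) gives

$$
\int|k|^2f(k)\,dk<\infty,\qquad |k|^2f(k)\lesssim(1+|k|)^{-1-\epsilon}. \tag{1}
$$

The gradient is a centered Gaussian field with the bounded, continuous covariance

$$
H(r)=\mathbb E\big[\nabla X(s+r)\nabla X(s)^t\big]=\int kk^t\,e^{ik\cdot r}f(k)\,dk. \tag{2}
$$

Given sites $s_1,\dots,s_N$, which may change with $N$, the *averaged gradient tensor* is

$$
\hat Q=\frac1N\sum_{n=1}^N\nabla X(s_n)\nabla X(s_n)^t .
$$

Its mean is the positive definite matrix $Q^*=H(0)$. We denote its $3\times3$ covariance matrix by $C$.

Let $e_\theta=(\cos\theta,\sin\theta)^t$ and

$$
B(R,\theta)=R^2e_\theta e_\theta^t+e_{\theta+\pi/2}\,e_{\theta+\pi/2}^t .
$$

A positive definite matrix with distinct eigenvalues has a unique representation $uB(R,\theta)$ with $u>0$, $R>0$ and $\theta\in[-\pi/4,\pi/4)$. The *anisotropy statistics* $(\hat R,\hat\theta)$ are these coordinates of $\hat Q$. The parameters $(R^*,\theta^*)$ are those of $Q^*$, with $\theta^*$ arbitrary if $R^*=1$. This agrees with Eq. (4) of PH, because

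$$
q':=\frac{B}{B_{11}}=\left(1,\ \frac{1+R^2\tan^2\theta}{R^2+\tan^2\theta},\ \frac{(R^2-1)\tan\theta}{R^2+\tan^2\theta}\right)^t .
$$

In the *asymptotic regime* of PH, the sample size and the sides of the sampled domain $\mathcal D$ tend to infinity. It is implicit that the sites spread over the domain. To make this precise, let $n_z$ be the number of sites in the cell $z+[0,1)^2$, $z\in\mathbb Z^2$, and put

$$
M=\max_z n_z,\qquad S=\sum_z n_z^2 .
$$

**(A3)** No single cell dominates: $M^2/S\to0$ as $N\to\infty$.

In a rectangle $\mathcal D$ with growing sides we have $S\ge N$ and, by the Cauchy–Schwarz inequality, $S\gtrsim N^2/|\mathcal D|$. A square grid of any spacing has $M\lesssim1+N/|\mathcal D|$, so it satisfies (A3). Independent uniform sites have $\mathbb E M^4\le\sum_z\mathbb E n_z^4\lesssim N+N^4/|\mathcal D|^3$, so they satisfy (A3) in probability. For random sites, the results below are understood conditionally on the sites. Proposition 2 shows that (A3) is the weakest condition under which the Gaussian limit asserted in Lemma 2 of PH holds.

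## 3 Sampling JPDF of the Anisotropy Statistics

### 3.1 Quadratic Forms of the Gradient

Stack the $N$ gradients into a vector $G\in\mathbb R^{2N}$. Its covariance matrix $\Gamma$ has the blocks $H(s_n-s_m)$. Every linear function of $\hat Q$ can be written as

$$
Y_A=N\operatorname{tr}(A\hat Q)=G^t(I_N\otimes A)G
$$

with a symmetric $2\times2$ matrix $A$. Let $\mu_j$ be the eigenvalues of $\Gamma^{1/2}(I_N\otimes A)\Gamma^{1/2}$, and let $\zeta_j$ be independent standard normal variables. Diagonalization gives

$$
Y_A\overset{d}{=}\sum_j\mu_j\zeta_j^2,\qquad \operatorname{Var}Y_A=2\sum_j\mu_j^2,\qquad \max_j|\mu_j|\le\|\Gamma\|\,|A|. \tag{3}
$$

**Lemma 1 (No dominant eigenvalue).** *Under (A1)–(A3),*

$$
\text{(a)}\quad\operatorname{Var}Y_A\gtrsim S\,|A|^2\ \text{ for all symmetric }A,\qquad\qquad\text{(b)}\quad\|\Gamma\|=o(\sqrt S).
$$

*Proof.* See Appendix A. ∎

### 3.2 Density of the Gradient Tensor

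By Lemma 1(a), $C$ is invertible. Let $\Phi$ be the Gaussian density on $\mathbb R^3$ with mean $Q^*$ and covariance $C$.

**Lemma 2 (Gaussian approximation).** *Under (A1)–(A3), $\hat Q$ has a continuous density $F$ for all large $N$, and $\int|F-\Phi|\,dQ\to0$.*

*Proof.* See Appendix B, where the characteristic function given by (3) is inverted. ∎

### 3.3 Density of the Ratio and the Angle

We use the coefficients of PH,

$$
z_1=(q'^tC^{-1}q')^{1/2},\quad z_2=-2Q^{*t}C^{-1}q',\quad \lambda_1=Q^{*t}C^{-1}Q^*,\quad \lambda_2=\frac{(2\pi)^{-3/2}}{\sqrt{\det C}},
$$

and we set

$$
x=\frac{z_2}{2\sqrt2\,z_1},\qquad J=\frac{2R\,|R^2-1|}{(R^2\cos^2\theta+\sin^2\theta)^3}.
$$

**Theorem 1 (JPDF of the anisotropy statistics).** *Assume (A1)–(A3), and define*

$$
g(R,\theta)=J\,\frac{\lambda_2e^{-\lambda_1/2}}{\sqrt2\,z_1^3}\Big[\sqrt\pi\,(2x^2+1)\,e^{x^2}\operatorname{erfc}(x)-2x\Big], \tag{4}
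$$

$$
\bar g(R,\theta)=J\,\frac{\sqrt{2\pi}\,\lambda_2}{z_1^3}\,(2x^2+1)\,e^{x^2-\lambda_1/2}. \tag{5}
$$

*For all large $N$, the pair $(\hat R,\hat\theta)$ has a density $f_{\hat R,\hat\theta}$ on $(0,\infty)\times[-\pi/4,\pi/4)$, and*

$$
\iint|f_{\hat R,\hat\theta}-g|\,dR\,d\theta\to0,\qquad \iint|f_{\hat R,\hat\theta}-\bar g|\,dR\,d\theta\to0 .
$$

*Proof.* See Appendix C. The function $g$ comes from integrating $\Phi$ along the ray through $B(R,\theta)$, and $\bar g$ from integrating it along the whole line. ∎

PH write $x=y\sqrt N$ and $\lambda_1=2N\tilde\lambda_1$. Thus (4) is the density in their Theorem 3, and (5) is its leading-order form based on their Eq. (13). The isotropic case $R^*=1$ is included.

### 3.4 Probability Regions and Scope of the Assumptions

The approximation also holds pointwise on the probability regions of PH.

**Proposition 1 (Relative error).** *Assume (A1)–(A3) and fix $p\in(0,1)$. Then $f_{\hat R,\hat\theta}/g$ and $f_{\hat R,\hat\theta}/\bar g$ tend to $1$ uniformly on the region $\lambda_1/2-x^2\le-\ln(1-p)$, $R\ne1$.*

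PH treat (A2) and the spreading of the sites as part of the setting and do not repeat them in their theorem. Both are needed.

**Proposition 2 (Necessity of the assumptions).** *(a) Under (A1) and (A2), asymptotic normality of $\hat Q$ implies (A3). (b) If (A2) is omitted, Theorem 1 can fail even on the unit square grid.*

Both propositions are proved in Appendix D.

## 4 Non-parametric JPDF

The non-parametric approximation is defined by replacing $C$ with its zero-lag part $C^{(0)}$, given in Eq. (18) of PH. This is the covariance that $\hat Q$ would have if the $N$ gradients were independent. Let $\Phi^{(0)}$, $g^{(0)}$ and $\bar g^{(0)}$ be the results of this replacement.

**Theorem 2 (Non-parametric JPDF).** *Put $\alpha=(R^2+1)(R^{*2}+1)$, $\beta=(R^2-1)(R^{*2}-1)$, $\delta\theta=\theta-\theta^*$, and*

$$
\tau=\frac{\alpha-\beta\cos2\delta\theta}{2},\qquad \Delta=\tau^2-2R^2R^{*2},\qquad y_0=-\frac{\tau}{2\sqrt\Delta}.
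$$

*Then*

$$
\bar g^{(0)}(R,\theta)=\frac{\sqrt2\,R^{*3}R\,|R^2-1|}{\pi\,\Delta^{3/2}}\,(2Ny_0^2+1)\,e^{N(y_0^2-1/2)}, \tag{6}
$$

*and $0\le\bar g^{(0)}-g^{(0)}\le\bar g^{(0)}e^{-N/4}/(N+2)$ everywhere.*

*Proof.* For independent gradients $\Gamma=I_N\otimes Q^*$, and (3) gives $\operatorname{Var}\operatorname{tr}(A\hat Q)=(2/N)\operatorname{tr}[(AQ^*)^2]$. Hence the three entries of $Q^{*-1/2}\hat QQ^{*-1/2}$ are uncorrelated, with variances $2/N$, $2/N$ and $1/N$. This linear transformation of $\hat Q$ has determinant $(\det Q^*)^{-3/2}$, so

$$
\Phi^{(0)}(Q)=\frac{N^{3/2}}{2(2\pi\det Q^*)^{3/2}}\exp\Big\{-\frac N4\operatorname{tr}\big[(Q^{*-1}Q-I)^2\big]\Big\}.
$$

Rescaling $Q^*$ changes neither $g^{(0)}$ nor $\bar g^{(0)}$, so we take $Q^*=B(R^*,\theta^*)$. The matrix $K=R^{*2}Q^{*-1}B(R,\theta)$ has determinant $R^2R^{*2}$ and trace

$$
(R^2+R^{*2})\cos^2\delta\theta+(1+R^2R^{*2})\sin^2\delta\theta=\tau .
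$$

Therefore $\operatorname{tr}(K^2)=\Delta$. At $Q=uB$, with $v=u\sqrt{N\Delta}/(2R^{*2})$, the exponent of $\Phi^{(0)}$ equals $-v^2-2xv-N/2$, where $x=y_0\sqrt N$. By Appendix C, $\bar g^{(0)}=2R|R^2-1|\int_{\mathbb R}u^2\Phi^{(0)}(uB)\,du$, and (C-3) turns this into (6).

The eigenvalues of $K$ are positive, so $0<\Delta\le\tau^2$ and $x\le-\sqrt N/2$. The half-line $v<0$ thus contributes at most $\sqrt\pi/4$ to (C-3), while the whole integral is at least $(\sqrt\pi/4)(N+2)e^{N/4}$. This proves the error bound. ∎

Formula (6) is Eq. (19) of PH. Their $y_0$ is ours, and their other coefficients are

$$
z_{1;0}^2=8\Delta=\beta^2\cos4\delta\theta-4\alpha\beta\cos2\delta\theta+(R^4+1)(3R^{*4}+2R^{*2}+3)+2R^2(R^{*2}-1)^2,
$$

$$
\lambda_{2;0}=\sqrt2\,\pi^{-3/2}R^{*3}\big[(R^2+1)+(R^2-1)\cos2\theta\big]^3 .
$$

The last bracket equals $2B_{11}$, and its cube cancels the denominator of $J$. Their Eq. (20b) has a minus sign before $(R^2-1)\cos2\theta$. This is a misprint, since it would make the isotropic density depend on $\theta$.

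## 5 Discussion and Conclusions

If the Gaussian approximation of the tensor is granted, the whole proof of the main theorem is Appendix C. One volume element replaces the two Jacobians of PH. Extending a ray to a line replaces the expansion of the error function and needs no assumption on the sign of $x$. The entries of $C$ are never computed, and the non-parametric coefficients reduce to the trace and determinant of one $2\times2$ matrix.

Appendices A and B prove the Gaussian approximation itself by elementary Fourier analysis. Assumption (A2) enters only through the summability bound (A-1). The proof therefore also covers non-elliptical covariances that satisfy (A1) and this bound, for example those with $|H(r)|=O(|r|^{-1-\eta})$ for some $\eta>0$.

As in PH, Theorem 2 evaluates an approximation defined by substitution. It does not assert that $C^{(0)}$ is close to $C$. Indeed, by Lemma 1(a) the eigenvalues of $C$ are at least of order $S/N^2$, whereas those of $C^{(0)}$ are of order $1/N$. With exact gradients and dense sampling, the general densities (4) and (5) should be used.

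## Appendix A: Proof of Lemma 1

**(a)** By (3), $\operatorname{Var}Y_A=2\sum_{n,m}\operatorname{tr}[AH(s_n-s_m)AH(s_m-s_n)]$. Inserting (2) gives

$$
\operatorname{Var}Y_A=2\int\Psi_A(w)\Big|\sum_ne^{iw\cdot s_n}\Big|^2dw,\qquad \Psi_A(w)=\int\big(k^tA(k-w)\big)^2f(k)f(k-w)\,dk\ge0 .
$$

The functions $k_ik_jf$ lie in $L^2$ by (1), so $\Psi_A(w)$ is continuous in $(A,w)$. Moreover, $\Psi_A(0)>0$ for $A\neq0$, because a nonzero quadratic form vanishes only on a null set. By compactness of $\{|A|=1\}$, there is $b\in(0,1]$ such that $\Psi_A(w)\gtrsim|A|^2$ on $[-b,b]^2$.

We now use positivity of the Fejér kernel, as in Gallagher (1970). Bounding $\Psi_A$ below by a multiple of $|A|^2\prod_i(1-|w_i|/b)_+$ and integrating, we get

$$
\operatorname{Var}Y_A\gtrsim|A|^2\sum_{n,m}\prod_{i=1}^2\operatorname{sinc}^2\frac{b\,(s_n-s_m)_i}{2},\qquad \operatorname{sinc}v=\frac{\sin v}{v}.
$$

All terms are nonnegative. Each of the $S$ ordered pairs that share a cell contributes at least $1/2$, which proves (a).

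**(b)** A fixed invertible linear change of coordinates preserves (A1). It changes $\|\Gamma\|$ by a bounded factor. The same holds for $M$ and $S$, since each cell of either grid meets boundedly many cells of the other. By (A2), we may therefore assume that $f$ is radial. We first show that

$$
\sum_{l\ge1}l\,h_l^2<\infty,\qquad\text{where }h_l=\max_{l\le|r|\le l+1}|H(r)|. \tag{A-1}
$$

The argument adapts the radial lemma of Strauss (1977); see also Sickel et al. (2012).

For $j\ge0$, let $H_j$ be the part of the integral (2) over $2^j\le1+|k|<2^{j+1}$. Plancherel's identity and (1) give

$$
\int|H_j|^2\lesssim2^{-j(1+\epsilon)},\qquad \int|\nabla H_j|^2\lesssim2^{j(1-\epsilon)} .
$$

The function $\psi_j=|H_j|^2$ depends only on $\rho=|r|$, and $|\psi_j'|\le2|H_j||\nabla H_j|$. Its maximum on a unit interval is at most the integral of $\psi_j+|\psi_j'|$ over that interval. By the Cauchy–Schwarz inequality,

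$$
\sum_{l\ge1}l\max_{[l,l+1]}\psi_j\le\int_0^\infty(\psi_j+|\psi_j'|)\,\rho\,d\rho\lesssim2^{-j\epsilon}.
$$

Since $H=\sum_jH_j$ and $\sum_j2^{-j\epsilon/2}<\infty$, Minkowski's inequality yields (A-1).

Next, $\sum_zn_zn_{z+w}\le S$ for every $w\in\mathbb Z^2$. Only $O(l+1)$ cell offsets $w$ are compatible with a distance in $[l,l+1)$. Hence $O((l+1)S)$ pairs of sites lie at such a distance.

Fix an integer $L\ge1$, and split $\Gamma$ into the blocks with $|s_n-s_m|<L$ and the rest. Bound the norm of the first part by its largest absolute row sum, and that of the second by its Frobenius norm. This gives

$$
\frac{\|\Gamma\|}{\sqrt S}\lesssim\frac{L^2M}{\sqrt S}+\Big(\sum_{l\ge L}l\,h_l^2\Big)^{1/2}.
$$

Let $N\to\infty$ and then $L\to\infty$. ∎

## Appendix B: Proof of Lemma 2

Put $W=C^{-1/2}(\hat Q-Q^*)\in\mathbb R^3$. For $\xi\in\mathbb R^3\setminus\{0\}$, choose $A$ so that $\xi\cdot W=Y_A-\mathbb EY_A$. By (3) and Lemma 1,

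$$
2\sum_j\mu_j^2=|\xi|^2,\qquad \max_j|\mu_j|\le\delta_N|\xi|,
$$

where $\delta_N\to0$ does not depend on $\xi$. The characteristic function of $W$ is

$$
\varphi_N(\xi)=\prod_je^{-i\mu_j}(1-2i\mu_j)^{-1/2}=\exp\sum_j\big[-\mu_j^2+O(|\mu_j|^3)\big].
$$

Since $\sum_j|\mu_j|^3\le\delta_N|\xi|^3$, it tends to $e^{-|\xi|^2/2}$.

Once $\delta_N\le1/8$, the numbers $a_j=64\mu_j^2/|\xi|^2$ lie in $[0,1]$ and sum to $32$. Bernoulli's inequality gives $1+4\mu_j^2\ge(1+|\xi|^2/16)^{a_j}$, so

$$
|\varphi_N(\xi)|=\prod_j(1+4\mu_j^2)^{-1/4}\le(1+|\xi|^2/16)^{-8}. \tag{B-1}
$$

By Fourier inversion and dominated convergence, $W$ has a continuous density $\gamma_N$ that tends uniformly to the standard normal density $\gamma$. Dominated convergence also gives $\int|\gamma_N-\gamma|=2\int(\gamma-\gamma_N)_+\to0$. By the affine change from $W$ to $\hat Q$, this integral equals $\int|F-\Phi|$. ∎

## Appendix C: Proof of Theorem 1

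If $Q$ has the eigenvalue $a$ along $e_\theta$ and $b$ along $e_{\theta+\pi/2}$, then

$$
(Q_{11}+Q_{22},\ Q_{11}-Q_{22},\ 2Q_{12})=\big(a+b,\ (a-b)\cos2\theta,\ (a-b)\sin2\theta\big).
$$

These are cylindrical coordinates, so $dQ=|a-b|\,da\,db\,d\theta$. With $a=uR^2$ and $b=u$, this becomes $dQ=2R|R^2-1|\,u^2\,du\,dR\,d\theta$. For an integrable function $\psi$ on $\mathbb R^3$, define

$$
T\psi(R,\theta)=2R|R^2-1|\int_0^\infty u^2\psi(uB)\,du=J\int_0^\infty u^2\psi(uq')\,du. \tag{C-1}
$$

Then $\iint|T\psi|\le\int_{\mathcal P}|\psi|$, where $\mathcal P$ is the cone of positive definite matrices.

The matrix $\hat Q$ is positive semidefinite and, by Lemma 2, has a density. Hence it almost surely lies in $\mathcal P$ and has distinct eigenvalues. It follows that $f_{\hat R,\hat\theta}=TF$ and

$$
\iint|f_{\hat R,\hat\theta}-T\Phi|\le\int|F-\Phi|\to0 .
$$

With $v=z_1u/\sqrt2$, we have

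$$
u^2\Phi(uq')\,du=2\sqrt2\,\lambda_2z_1^{-3}e^{-\lambda_1/2}\,v^2e^{-v^2-2xv}\,dv .
$$

Differentiating $\int_0^\infty e^{-v^2-2xv}dv=\frac{\sqrt\pi}2e^{x^2}\operatorname{erfc}(x)$ twice in $x$ gives

$$
\int_0^\infty v^2e^{-v^2-2xv}\,dv=\tfrac14\big[\sqrt\pi\,(2x^2+1)e^{x^2}\operatorname{erfc}(x)-2x\big]. \tag{C-2}
$$

Thus $T\Phi=g$. If $u$ runs over the whole line in (C-1), then (C-2) is replaced by

$$
\int_{-\infty}^\infty v^2e^{-v^2-2xv}\,dv=\tfrac{\sqrt\pi}2\,(2x^2+1)e^{x^2}, \tag{C-3}
$$

and the result is $\bar g$. Consequently $\iint|\bar g-g|=\int_{-\mathcal P}\Phi$. Since $F$ vanishes on $-\mathcal P$, this is at most $\int|F-\Phi|$, which tends to zero. ∎

## Appendix D: Proofs of Propositions 1 and 2

By (3), the $m$th cumulant of $Y_A$ is $2^{m-1}(m-1)!\sum_j\mu_j^m$. Each moment of the standardized $Y_A$ is therefore bounded by a universal constant. Asymptotic normality then forces the standardized fourth cumulant to vanish in the limit, and so it requires

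$$
\max_j\mu_j^2\Big/\sum_j\mu_j^2\to0 . \tag{D-1}
$$

**Proof of Proposition 1.** By (B-1), the densities $\gamma_N$ are bounded and Lipschitz with a common constant $L$ for large $N$. Thus $\gamma_N\ge\gamma_N(w)/2$ on the ball of radius $\gamma_N(w)/(2L)\le1/2$ about $w$. The moment bounds give

$$
\gamma_N(w)^4\lesssim\Pr\big(|W|\ge|w|-\tfrac12\big)\lesssim(1+|w|)^{-20}.
$$

Together with uniform convergence, this shows that $\eta_N=\sup_w(1+|w|)^4|\gamma_N(w)-\gamma(w)|$ tends to zero.

The component of $w=C^{-1/2}(uq'-Q^*)$ in the direction of $C^{-1/2}q'$ is $z_1u+\sqrt2x$. Therefore both $|TF-g|$ and $|TF-\bar g|$ are at most

$$
J\int_{\mathbb R}u^2|F-\Phi|(uq')\,du\lesssim\frac{\eta_NJ\lambda_2}{z_1^3}\int_{\mathbb R}\frac{v^2\,dv}{(1+|v+\sqrt2x|)^4}\lesssim\eta_N\,e^{\lambda_1/2-x^2}\,\bar g .
$$

On the stated region, the exponential factor is at most $1/(1-p)$. ∎

**Proof of Proposition 2(a).** Take $A=I$, so that the $\mu_j$ are the eigenvalues of $\Gamma$. The bound (A-1) and the pair count in Appendix A give $\sum_j\mu_j^2=|\Gamma|^2\lesssim S$.

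Choose $d>0$ such that $H_{11}(r)\ge H_{11}(0)/2$ for $|r|\le d$. Subdividing the fullest cell, we find a set of diameter at most $d$ that contains $\gtrsim M$ sites. Testing $\Gamma$ on the indicator of their first gradient components gives $\|\Gamma\|\gtrsim M$. Hence (D-1) implies $M^2/S\to0$. ∎

**Proof of Proposition 2(b).** We use aliasing to give the sampled gradient long-range dependence of the kind studied by Rosenblatt (1961). Let $\chi\ge0$ be a radial Schwartz function with $\chi(0)=1$ whose Fourier transform is nonnegative and supported in the unit disc. Put $K_j=16^j$, and let $D_j(r)$ be the average of $\cos(2\pi z\cdot r)$ over $z\in\mathbb Z^2\cap[-K_j,K_j]^2$. Define

$$
c(r)=\sum_{j\ge0}2^{-j/2}K_j^{-2}\,\chi(2^{-j}r)\,D_j(r).
$$

The $j$th term has $L^1$ norm $O(2^{3j/2}K_j^{-2})$. Its spectral density is nonnegative, has mass $2^{-j/2}K_j^{-2}$, is supported in $|k|\lesssim K_j$, and is $O(2^{3j/2}K_j^{-4})=O(2^{-j/2}K_j^{-7/2})$. Thus (A1) holds with $\epsilon=1/2$. By symmetry, $Q^*_{12}=0$.

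At integer points $D_j=1$, $\nabla D_j=0$, and the Hessian of $D_j$ is $-\frac{4\pi^2}3K_j(K_j+1)I$. On $\mathbb Z^2$ it follows that $H(z)=h(z)I+E(z)$, where $\sum_z|E(z)|<\infty$ and

$$
h(z)\asymp\sum_j2^{-j/2}\chi(2^{-j}z)\asymp(1+|z|)^{-1/2}.
$$

Sample on the $\sqrt N\times\sqrt N$ unit grid, and let $\Gamma_0=[h(s_n-s_m)]$. Then $\|\Gamma-\Gamma_0\otimes I\|\lesssim1$ and $|\Gamma|\lesssim N^{3/4}$. All entries of $\Gamma_0$ are $\gtrsim N^{-1/4}$, so $\|\Gamma_0\|\gtrsim N^{3/4}$. For the matrix $A$ with $Y_A=2N\hat Q_{12}$, we obtain

$$
\max_j|\mu_j|\ge\frac{\|\Gamma(I_N\otimes A)\Gamma\|}{\|\Gamma\|}\gtrsim N^{3/4},\qquad \sum_j\mu_j^2\le|\Gamma|^2\lesssim N^{3/2}.
$$

Hence (D-1) fails, and $\hat Q_{12}$ is not asymptotically normal.

Since $C=O(N^{-1/2})$, we have $\hat Q_{11}\to Q^*_{11}$ in probability. By Slutsky's lemma, the variable

$$
\frac{Q^*_{11}}{(\operatorname{Var}\hat Q_{12})^{1/2}}\cdot\frac{\hat Q_{12}}{\hat Q_{11}},
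$$

which is a function of $(\hat R,\hat\theta)$, does not tend to the standard normal law. Under $g=T\Phi$ it does, by the same lemma and because $\int_{\mathcal P}\Phi\to1$. The conclusion of Theorem 1 therefore fails. ∎
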